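# Interaction Order and the Limits of Learning Nonlinear Functionals on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-decoder networks are known to approximate a $\lambda$-Hölder functional on the unit ball of $W_p^r(\mathbb S^{d-1})$ with error $O(n^{-\lambda r})$ from about $n^{2r+d-1}\log n$ noisy samples of its argument. This paper determines how far that can be improved when at most $m$ values of the input interact in the functional, $1\le m\le\infty$. For fixed nodes and fixed confidence, the factor $\log n$ becomes $\min\{1,m/\log n\}$ if $p<\infty$, and $\log(1+\min\{m,n\})$ if $p=\infty$. For random nodes the exponent itself drops: if $\lambda=1$, $p\le2$ and $m\ge2$ is fixed, the number of samples needed is of order $n^{2r+(d-1)(1-1/m)}$. The logarithm of the least decoder size is of order $m\log(en^{d-1}/m)$ for $m\le n^{d-1}$. Each statement consists of a lower bound and a matching construction.

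## 1 Introduction

Neural networks are often applied to inputs that are functions, observed at finitely many points and with noise. An encoder turns the observations into a vector, and a decoder
$$D(x)=A_J\,\sigma\big(\cdots\sigma(A_1x+b_1)\cdots\big)+b_J,\qquad \sigma(u)=\max\{u,0\},\tag{1}$$
returns the quantity of interest. Such a scheme has two costs: the number $M$ of samples, and the number $\mathcal N$ of entries in the matrices $A_j$ and vectors $b_j$.

For general continuous functionals the error decays only logarithmically in $\mathcal N$ (Mhaskar and Hahm, 1997; Song et al., 2023; Lanthaler and Stuart, 2023). Recent work obtains better rates from sparsity of the input (Li et al., 2026), or from summability of the interactions among its basis coefficients (Jiao and McKeague, 2026). On the sphere, Yang et al. (2024) reach error $O(n^{-\lambda r})$ with $\log\mathcal N\asymp n^{d-1}\log n$. They also allow independent bounded noise of unknown, varying distribution, and then use $M\asymp n^{2r+d-1}\log n$ cubature nodes. They give no lower bounds.

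In statistics, two extreme cases of the noisy problem are understood for Gaussian noise. For the worst Lipschitz functional on a Hilbert space, nothing beats plugging in an estimate of the input (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). For additive functionals such as the $L_1$ norm, one gains a logarithmic factor in sample size (Lepski et al., 1999; Cai and Low, 2011; Collier and Comminges, 2019). Han et al. (2020) proved this gain sharp over Besov balls with $p<\infty$. Many functionals of spherical data, such as $m$-point correlations and pooled convolutional features, lie between these extremes. We know of no sharp result for nonsmooth functionals in that range.

We grade functionals by their interaction order $m$ and obtain three results.

- Theorem 1 gives the order of $\log\mathcal N$, uniformly in $m$. The decoder has polynomial size exactly when $m$ is bounded.
- Theorem 2 gives the order of $M$ for fixed nodes, uniformly in $m$ and without knowledge of the noise law. For $p<\infty$, the gain over plugging in is the factor $(\log n)/m$, and it ends at $m\asymp\log n$.
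- Theorem 3 shows that random nodes save the polynomial factor $n^{(d-1)/m}$. No sampler that is independent of the functional saves more, even a sequential one.

Several tools are borrowed. Lemma 1 is polynomial symmetrization, as in Nisan and Szegedy (1994). Deconvolving a band-limited approximation goes back to Lepski et al. (1999), and priors with rare large values were used by Han et al. (2020). Hiding a bit in a coset is the idea of Wyner (1975). Theorem 3 uses the randomized multilevel sums of Rhee and Glynn (2015) and the hidden hypermatchings of Verbin and Yu (2011). The exponent $1-1/m$ occurs in the latter work and in the simulation of quantum queries (Aaronson and Ambainis, 2018).

Section 2 states the results, Section 3 proves them, and Section 4 concludes. Table 1 collects the notation.

## 2 Main results

Fix $d\ge2$, $1\le p\le\infty$, $r>(d-1)/p$ and $0<\lambda\le1$. The space $L_p=L_p(\mathbb S^{d-1})$ carries the normalized surface measure, and
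$$K=\{f:\|(I-\Delta_0)^{r/2}f\|_p\le1\}$$
is the unit ball of $W_p^r(\mathbb S^{d-1})$.

**Definition 1.** A functional $F:L_p\to\mathbb R$ has *interaction order at most $m$* if
$$\sum_{S\subset\{0,\dots,m\}}(-1)^{|S|}F\Big(f+\sum_{i\in S}h_i\Big)=0$$
whenever $f,h_0,\dots,h_m\in L_p$ and $h_ih_j=0$ for $i\ne j$. The class $\mathcal F_m$ consists of such functionals with $|F(f)-F(g)|\le\|f-g\|_p^\lambda$. For $m=\infty$ only this inequality is required.

Every integral of a function of $(x_1,\dots,x_m,f(x_1),\dots,f(x_m))$ has order at most $m$, since some $h_i$ vanishes at all $m$ points. Examples are $\|f\|_1$, of order one, and the pooled convolutional feature $\int_{SO(d)}\sigma\big(\sum_{i\le m}w_if(Rx_i)\big)\,dR$. Polynomial functionals of degree $m$ also qualify. A Hölder functional on $K$ extends to $L_p$ with the same constant, so $\mathcal F_\infty$ is the class of Yang et al. (2024), up to normalization.

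For a large integer $n$, put
$$t=n^{d-1},\qquad \tau=n^{-r},\qquad \bar m=\min\{m,t\}.$$
The constants $c,C>0$ and the threshold for $n$ may depend on $d,p,r,\lambda$ and on $\gamma,\delta$ below. They depend on $m$ only in Theorem 3 and its proof. Encoders never depend on $F$.

### 2.1 Decoder size for functionals on the Sobolev space

Let $E_n(f)$ be the encoder of Yang et al. (2024). It lists the $O(t)$ spherical harmonic coefficients of a filtered expansion $V_nf$ of degree $2n$. For $f\in K$ one has $V_nf\in CK$ and $\|f-V_nf\|_p\le C\tau$. Put
$$\Gamma=\bar m\log(et/\bar m).$$

**Theorem 1.** *Let $1\le m\le\infty$.*

*(a) For each $F\in\mathcal F_m$ there is a network (1) with $\log\mathcal N\le C\Gamma$ and $\sup_K|F-D\circ E_n|\le Cn^{-\lambda r}$.*

*(b) Let $E$ be any map from $K$ to a Euclidean space. If each $F\in\mathcal F_m$ admits a network with at most $\mathcal N$ parameters and $\sup_K|F-D\circ E|\le cn^{-\lambda r}$, then $\log\mathcal N\ge c\Gamma$.*

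For $m=\infty$ the optimal error is thus of order $(\log\mathcal N)^{-\lambda r/(d-1)}$. Theorem 1 of Yang et al. (2024) can be improved by its $\log\log\mathcal N$ factor and no further.

### 2.2 Estimation for the encoder with fixed nodes and noisy input

The data are now $y_j=f(\xi_j)+\epsilon_j$, $j\le M$. The noise is *admissible* if the $\epsilon_j$ are independent, centered and take values in $[-1,1]$. All lower bounds use one known law: i.i.d. noise with density $\rho(y)\propto e^{-1/(1-y^2)}$ on $(-1,1)$. For a failure probability $\eta$, put
$$\Lambda=\begin{cases}\min\{1,\ m/\log n\},&p<\infty,\\ \log(\bar m/\eta),&p=\infty.\end{cases}$$

**Theorem 2.** *Let $1\le m\le\infty$, $\gamma,\delta>0$ and $n^{-\delta}\le\eta\le1/10$.*

*(a) Suppose $M\ge n^{2r+d-1}\Lambda$ and every point of the sphere is within $\gamma M^{-1/(d-1)}$ of a node. There is a randomized encoder $\widetilde E$ with $O(t)$ outputs with the following property. For each $F\in\mathcal F_m$, some network with $\log\mathcal N\le C\Gamma$ satisfies*
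$$\operatorname{Prob}\big(|F(f)-D\circ\widetilde E(y)|>Cn^{-\lambda r}\big)\le\eta$$
*for all $f\in K$ and all admissible noise. If $m=\infty$, the encoder is deterministic and linear, and the supremum over $f$ may be taken inside the probability.*

*(b) Suppose $M\le cn^{2r+d-1}\Lambda$, with arbitrary nodes. There is $F\in\mathcal F_m$ such that every estimator $\widehat F$, randomized or not, satisfies*
$$\sup_{f\in K}\operatorname{Prob}\big(|F(f)-\widehat F(y)|>cn^{-\lambda r}\big)>\eta.$$

Solving for $n$ gives the following rates.

**Corollary 1.** *The least error attainable over $\mathcal F_m$ from $M$ fixed nodes, with confidence $9/10$, is of order*
$$\Big(\frac{\min\{1,m/\log M\}}{M}\Big)^{\frac{\lambda r}{2r+d-1}}\quad(p<\infty),\qquad\Big(\frac{\log(1+\min\{m,M\})}{M}\Big)^{\frac{\lambda r}{2r+d-1}}\quad(p=\infty).$$

**Remark 1.** The cubature nodes of Yang et al. (2024) satisfy the covering condition in (a) (Reimer, 2000). Their Theorem 3 has the supremum over $f$ inside the probability, so (b) applies to it a fortiori. Hence its power of $n$ is optimal, and its factor $\log n$ can be removed if and only if $p<\infty$. For finite $m$, part (a) is asserted for each fixed input, as is usual in statistics.

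### 2.3 Estimation for the encoder with random nodes and noisy input

A *sampler* chooses each node using its own randomness and the earlier observations, without knowing $F$. Nodes may be repeated. A query at $\xi$ returns $f(\xi)$ plus fresh centered noise in $[-1,1]$, whose law may depend on $\xi$. The estimator knows $F$ and the sampler's whole record.

**Theorem 3.** *Fix $2\le m<\infty$ and put $M_*=n^{2r+(d-1)(1-1/m)}$.*

*(a) Let $p\le2$ and $\lambda=1$. There is a sampler that draws at most $CM_*$ nodes, all in advance, such that each $F\in\mathcal F_m$ has an estimator with*
$$\sup_{f\in K}\operatorname{Prob}\big(|F(f)-\widehat F|>Cn^{-r}\big)\le1/10.$$

*(b) Let $p$ and $\lambda$ be arbitrary. For every sampler with at most $cM_*$ queries there is $F\in\mathcal F_m$ such that every estimator has*
$$\sup_{f\in K}\operatorname{Prob}\big(|F(f)-\widehat F|>cn^{-\lambda r}\big)>1/10.$$

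**Example 1.** Take Lipschitz functionals of order two on $W_2^r(\mathbb S^2)$. The optimal error is of order $(M\log M)^{-r/(2r+2)}$ with fixed nodes, and $M^{-r/(2r+1)}$ with random nodes.

## 3 Proof of main results

For $x\in\mathbb R^k$ we use the normalized norm $\|x\|_p=(k^{-1}\sum|x_i|^p)^{1/p}$ and the normalized inner product $\langle\cdot,\cdot\rangle$. The ordinary Euclidean norm is $|x|$. The map $\operatorname{clip}_u$ truncates each coordinate to $[-u,u]$.

### 3.1 Reduction to finitely many variables

A function $H$ of finitely many scalar or vector variables has *order at most $m$* if it is a sum of functions of at most $m$ variables each. Equivalently, the terms with $|S|>m$ vanish in
$$H=\sum_SH_S,\qquad H_S(x)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}H(x_{S'},0).\tag{2}$$

**Lemma 1.** *Let $H$ be bounded, measurable and of order at most $m$.*

*(i) For probability measures $\alpha_i,\beta_i$, the function $P(u)=\int H\,d\bigotimes_i((1-u)\alpha_i+u\beta_i)$ satisfies $|P'|\le2m^2\sup|H|$ on $[0,1]$.*

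*(ii) For signed measures $\mu_i$ of mass $1$ and total variation at most $A$, one has $|\int H\,d\bigotimes_i\mu_i|\le(2A)^m\sup|H|$.*

*Proof.* By (2), $P$ is a polynomial of degree at most $m$. It is bounded by $\sup|H|$ on $[0,1]$, so (i) is Markov's inequality for polynomials.

For (ii), put $s=(A-1)/2$ and write $\mu_i=(1+s)\alpha_i-s\beta_i$ with probability measures $\alpha_i,\beta_i$. The integral is $P(-s)$. The extremal property of the Chebyshev polynomial $T_m$ bounds it by $T_m(A)\sup|H|\le(2A)^m\sup|H|$. ∎

Divide each face of $[-1,1]^d$ into $t$ equal cubes and project them radially. This partitions the sphere into $2dt$ *cells*, each of measure $\asymp1/t$. In these charts $K$ is bounded in $B^r_{p,\infty}$. We use three standard consequences (Edmunds and Triebel, 1996; DeVore et al., 2025).

- $K$ is bounded in a Hölder space of positive exponent.
- For $f\in K$ there are piecewise polynomials $s_j$ of degree $\lfloor r\rfloor$, on the $j$th dyadic refinement of the partition, with $\|f-s_j\|_p\le C2^{-jr}\tau$.
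- For each $s\ge1$, the set $K$ is covered by $2^s$ balls of radius $Cs^{-r/(d-1)}$ in the uniform norm.

Fix $\kappa$ interior points of a reference cube that are unisolvent for degree $\lfloor r\rfloor$. Surround them by disjoint small cubes. If these are small enough, replacing the point values by arbitrary averages over them keeps the inverse of the interpolation matrix uniformly bounded. Their images in the cells form $T=2d\kappa t$ *subcells*.

Given a probability measure $\nu_i$ on each subcell, put $\theta_i(f)=\int f\,d\nu_i$. Let $\mathcal L\theta$ be the piecewise polynomial with averages $\theta$, and put $\Phi=F\circ\mathcal L$.

**Lemma 2.** *For $F\in\mathcal F_m$ and $f\in K$,*
$$|\Phi(x)-\Phi(x')|\le C\|x-x'\|_p^\lambda,\qquad|F(f)-\Phi(\theta(f))|\le C\tau^\lambda.$$
*The function $\Phi$ has order at most $m$ in the cell variables $\theta_Q\in\mathbb R^\kappa$. It has order at most $m'=\min\{\kappa m,T\}\asymp\bar m$ in the scalar variables.*

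*Proof.* The first inequality follows from $\|\mathcal Lx\|_p\le C\|x\|_p$. The claims on order follow from (2) and Definition 1.

Let $\|g\|_*$ be the normalized $\ell_p$ norm of the vector of suprema of $|g|$ over the cells. Equivalence of norms on polynomials gives
$$\|s_{j+1}-s_j\|_*\le C2^{j(d-1)/p}\|s_{j+1}-s_j\|_p.$$
Since $r>(d-1)/p$, summation gives $\|f-s_0\|_*\le C\tau$. As $\mathcal L\theta(s_0)=s_0$, we obtain $\|f-\mathcal L\theta(f)\|_p\le C\|f-s_0\|_*\le C\tau$. ∎

For the lower bounds, place a rescaled copy $\psi_i$ of a fixed smooth bump inside each of the $t$ cells of one face. We take $0\le\psi_i\le1$, with $\psi_i=1$ on a set $B_i$ of measure $\asymp1/t$. Then
$$\Big\|\sum x_i\psi_i\Big\|_{W_p^r}\le Cn^r\|x\|_p.$$
For even integers $r$ this follows by scaling, and for other $r$ by the moment inequality for fractional powers of $I-\Delta_0$. Given a constant $R_0\ge1$, we may therefore choose $a=c\tau$ so that
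$$f_x:=a\sum_{i\le t}x_i\psi_i\in K\quad\text{whenever }\|x\|_p\le R_0.$$

**Lemma 3.** *Let $H:\mathbb R^t\to[-1,1]$ have order at most $m$ and be $1$-Lipschitz for $\|\cdot\|_p$. Then some $F\in\mathcal F_m$ satisfies $F(f_x)=c\tau^\lambda H(x)$ for all $x$.*

*Proof.* Take independent $U_i$ uniform on $B_i$, and put
$$F(f)=c\tau^\lambda\,\mathbb EH\big(f(U_1)/a,\dots,f(U_t)/a\big).$$
By (2), this is a sum of integrals involving at most $m$ points. Jensen's inequality gives $|F(f)-F(g)|\le c\tau^\lambda\min\{2,C\|f-g\|_p/a\}$. For small $c$ this is at most $\|f-g\|_p^\lambda$. ∎

Since $\|x\|_1\le\|x\|_p$, a Lipschitz bound for $\|\cdot\|_1$ always suffices in Lemma 3.

### 3.2 Proof for the decoder size

**Lemma 4.** *Let $A,R\ge1$ and $\Omega=\{\theta(g)+v:g\in CK,\ \|v\|_2\le R\tau\}$. Let $\Psi:\mathbb R^T\to\mathbb R$ have order at most $m'$ and satisfy $|\Psi(x)-\Psi(x')|\le(A\|x-x'\|_\infty)^\lambda$. Then some network satisfies $\sup_\Omega|\Psi-D|\le2\tau^\lambda$ and*
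$$\log\mathcal N\le C\big(\Gamma+\bar m\log(AR)\big).$$

*Proof.* We may assume $\Psi(0)=0$. The piecewise multilinear interpolant on the grid of step $h=\tau/A$ is within $\tau^\lambda$ of $\Psi$. By (2) it equals
$$\sum_{1\le|S|\le m'}\ \sum_{z\in h\mathbb Z^S}\Psi_S(z)\prod_{i\in S}\big(1-|x_i-z_i|/h\big)_+ .$$
Keep only the terms that are nonzero somewhere on $\Omega$.

Let $|S|=s$. The covering of $K$ and the bound $|v_S|\le R\tau\sqrt T$ place $z/h$ in one of $2^s$ Euclidean balls of radius $CAR(T/s)^C\sqrt s$. Each such ball contains at most $(CAR(T/s)^C)^s$ lattice points. Since $\binom Ts\le(eT/s)^s$, the number $J$ of terms kept satisfies $\log J\le C(\Gamma+\bar m\log(AR))$.

Their coefficients are bounded by $B=C2^{m'}AR\sqrt T$. The hat functions are exact ReLU networks. A product of $s$ numbers in $[0,1]$ is computed to accuracy $\varepsilon$ by a network of size polynomial in $s$ and $\log(1/\varepsilon)$ (Yarotsky, 2017). Take $\varepsilon=\tau/(JB)$ and run these networks in parallel. Since $\log n\le C\Gamma$, the size bound follows. ∎

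*Proof of Theorem 1.* (a) The vector $\theta(V_nf)$ is a linear function of $E_n(f)$. By Lemma 2, $\Phi(\theta(V_nf))$ is within $C\tau^\lambda$ of $F(f)$. Apply Lemma 4 to $\Phi$ with constant $A$ and $R$.

(b) All networks with at most $\mathcal N$ parameters embed in one architecture with $O(\mathcal N^3)$ weights. Its VC dimension is polynomial in $\mathcal N$ (Bartlett et al., 2019). It thus suffices to find $J\ge e^{c\Gamma}$ elements of $K$ on which $\mathcal F_m$ realizes all sign patterns with margin $c\tau^\lambda$.

If $\bar m<2^{20}$, take the constant functions $j\tau$, $1\le j\le1/\tau$. Use $F(f)=\tau^\lambda\int\varphi(f/\tau)$, where $\varphi:\mathbb R\to[-\frac12,\frac12]$ is $1$-Lipschitz with prescribed values $\varphi(j)=\pm\frac12$. Here $\log J\asymp\log n\asymp\Gamma$.

Otherwise put $l=\lfloor2^{-20}\bar m\rfloor$, $\mu=(l/t)^{1/4}\le1/32$ and $J=\lfloor\mu^{-l}\rfloor$. Then $\log J\ge c\Gamma$. Since $J^2e^{-t\mu^2/2}<1$, Hoeffding's inequality gives $v_1,\dots,v_J\in\{\pm1\}^t$ with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$.

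Let $x\in[-1,1]^t$ and $s_j=\langle v_j,x\rangle$. The Gram matrix of the tensors $v_j^{\otimes l}$ has norm at most $1+J\mu^l\le2$, so $\sum_js_j^{2l}\le2$. If $J'$ indices have $|s_j|>1/4$, the Gram matrix of those $v_j$ gives $J'/16\le1+J'/32$, so $J'\le32$. For $|s|\le1/4$ we have $(2s)^{4l}\le s^{2l}$. Therefore
$$\sum_j\min\{1,(2s_j)^{4l}\}\le34.\tag{3}$$

Let $\phi(s)=\mathbb E(X/(2l)-1)_+$ with $X\sim\operatorname{Bin}(4l,s^2)$. This polynomial has degree at most $8l\le m$. Moreover $\phi(1)=1$ and $\phi'(s)=4s\operatorname{Prob}(\operatorname{Bin}(4l-1,s^2)\ge2l)$. On $[-1,1]$, both $|\phi|$ and $|\phi'|/4$ are at most $\min\{1,(2s)^{4l}\}$. For signs $b_j$, set
$$H(x)=\frac1{136}\sum_jb_j\,\phi\big(\langle v_j,\operatorname{clip}_1x\rangle\big).$$
By (3), $|H|\le1$ and $|\partial_iH|\le1/t$. Also $136\,b_jH(v_j)\ge1-J\mu^{2l}\ge1/2$. Lemma 3 gives the required functionals on the inputs $f_{v_j}$. ∎

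### 3.3 Proof for the encoder with fixed nodes

Fix an even probability density $w$ in the Schwartz class whose Fourier transform $\widehat w(\omega)=\int w(u)e^{-i\omega u}du$ is supported in $[-1,1]$. It serves in both parts of Theorem 2.

*Proof of Theorem 2(a).* By the covering condition, we can select $q\asymp M/t$ nodes in each subcell. Thus $q\ge c\tau^{-2}\Lambda$. Let $\nu_i$ be their empirical measure, and put $\theta=\theta(f)$. The sample means are
$$\bar y_i=\theta_i+q^{-1/2}W_i,$$
where the $W_i$ are independent and $\operatorname{Prob}(|W_i|>u)\le2e^{-u^2/2}$. By Lemma 2 it suffices to estimate $\Phi(\theta)$.

Call an event *overwhelming* if it fails with probability $O(n^{-b})$ for every $b$. By Rosenthal's inequality, an average of $T$ independent variables with uniformly bounded moments of each order is overwhelmingly within $T^{-1/4}$ of its mean. A small constant $c_1\le1$ will be fixed in Case 3.

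**Case 1: $p<\infty$ and $m\ge c_1\log n$.** Take $\widetilde E(y)=\bar y$. The event $\|W\|_{\max\{p,2\}}\le C$ is overwhelming and does not involve $f$. On it, $|\Phi(\bar y)-\Phi(\theta)|\le C\tau^\lambda$. Apply Lemma 4 to $\Phi$ with constant $A$ and $R$.

**Case 2: $p=\infty$.** Use the same encoder and decoder, and put $u=C\sqrt\Lambda$ with $C$ large. If $m=\infty$, the event $\|W\|_\infty\le u$ has probability at least $1-\eta$ and gives the claim for all $f$ at once.

For general $m$, set
$$G(z)=\Phi(\theta+q^{-1/2}z),\qquad H(z)=\big(G(z)-G(\operatorname{clip}_uz)\big)^2.$$
Then $H$ has order at most $2m'$ and vanishes on $[-u,u]^T$. Let $\alpha_{i,j}$ be the law of $W_i$ conditioned on $|W_i|\le2^ju$. With $\pi_j=2e^{-4^ju^2/2}$ we can write $\alpha_{i,j+1}=(1-\pi_j)\alpha_{i,j}+\pi_j\beta_{i,j}$, where $\beta_{i,j}$ is a probability measure on $[-2^{j+1}u,2^{j+1}u]$. Apply Lemma 1(i) on each of these boxes and sum over $j\ge0$:
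$$\mathbb EH(W)\le C\bar m^2\sum_j\pi_j(2^juq^{-1/2})^{2\lambda}\le C\bar m^2e^{-u^2/2}(uq^{-1/2})^{2\lambda}.$$
Outside an event of probability $C\bar m^2e^{-u^2/2}\le\eta/2$, it follows that
$$|G(W)-G(0)|\le C(uq^{-1/2})^\lambda\le C\tau^\lambda.$$
Also $\bar y\in\Omega$ overwhelmingly, which settles this case.

**Case 3: $p<\infty$ and $m<c_1\log n$.** We first make the noise nearly Gaussian with known variance. Let $\widehat v_i$ be the empirical variance of the $q$ observations in subcell $i$. Let $g_i$ be independent standard normal variables, and define
$$\widetilde E(y)_i=\bar y_i+q^{-1/2}(1-\widehat v_i)_+^{1/2}g_i=:\theta_i+q^{-1/2}V_i.$$

Put $v_i=\operatorname{Var}W_i\le1$. Hölder continuity of $f$ and $q\ge n^r$ give $\mathbb E|\widehat v_i-v_i|\le Cn^{-c}$. For independent centered $X_j$ of total variance $v>0$, the $L_1$ Wasserstein distance from $\sum X_j$ to $N(0,v)$ is at most $v^{-1}\sum\mathbb E|X_j|^3$ (Goldstein, 2010). We can therefore couple $W_i$ with $W_i'\sim N(0,v_i)$ so that $\mathbb E|W_i-W_i'|\le q^{-1/2}$, independently over $i$ and of $g$.

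The vector with entries $Z_i=W_i'+(1-v_i)^{1/2}g_i$ is standard normal, and $\mathbb E|V_i-Z_i|\le Cn^{-c}$. All moments of $V_i-Z_i$ are bounded. The Cauchy–Schwarz inequality thus gives $\mathbb E|V_i-Z_i|^p\le Cn^{-c/2}$. So, overwhelmingly,
$$\|V-Z\|_p\le n^{-b_0},\qquad\|V\|_2\le C,\tag{4}$$
where $b_0>0$ does not depend on $c_1$.

Next we deconvolve. Put $k=c_1(\log n)/m\ge1$, and define $\chi$ by
$$\widehat\chi(\omega)=e^{\omega^2/2}\,\widehat w(\omega/\sqrt k).$$
This is a real Schwartz function with integral $1$, and $\|\chi\|_{L_1}\le C\|\widehat\chi\|_{H^1}\le e^{Ck}$. Set
$$\Psi(x)=\int\Phi(x+q^{-1/2}z)\prod_{i\le T}\chi(z_i)\,dz.$$
The function $\Psi$ has order at most $m'$. Apply Lemma 1(ii) to $z\mapsto\Phi(x+q^{-1/2}z)-\Phi(x'+q^{-1/2}z)$. Although all $T$ coordinates are deconvolved, the cost is exponential only in $m'$:
$$|\Psi(x)-\Psi(x')|\le(A\|x-x'\|_p)^\lambda,\qquad A=Ce^{Cmk}=Cn^{Cc_1}.\tag{5}$$
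Here $C$ does not depend on $c_1$.

Put $G(z)=\Psi(\theta+q^{-1/2}z)$, and let $Y$ have independent entries of density $w$. By the choice of $\chi$,
$$\mathbb EG(Z)=\mathbb E\Phi\big(\theta+(qk)^{-1/2}Y\big).$$
Since $\mathbb E\|Y\|_p\le C$ and $qk\ge cc_1\tau^{-2}$, this is within $C\tau^\lambda$ of $\Phi(\theta)$.

Finally, $\|z\|_p\le T^{-1/\max\{p,2\}}|z|$. Gaussian isoperimetry, with (4) and (5), shows that overwhelmingly
$$|G(V)-\mathbb EG(Z)|\le C\Big(Aq^{-1/2}\big(n^{-b_0}+T^{-1/\max\{p,2\}}\log n\big)\Big)^\lambda.$$
As $q^{-1/2}\le C\tau\sqrt{\log n}$, the right side is at most $\tau^\lambda$ for small $c_1$ and large $n$. Apply Lemma 4 to $\Psi$ with $R=C\sqrt{\log n}$. Here $\bar m\log(AR)\le Cm\log n\le C\Gamma$, which completes the proof. ∎

For the lower bound, let $P_{i,u}$ be the density of the observations at nodes in the support of $\psi_i$, when the input is $f_x$ with $x_i=u$. At least $t/2$ of these supports contain at most $2M/t$ nodes. Call their indices *light*. For any prescribed constant $c_2>0$, the hypothesis on $M$ with $c$ small enough gives
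$$a^2\sum_j\psi_i(\xi_j)^2\le s^2:=c_2\Lambda\quad\text{for every light }i.\tag{6}$$

Define measures on the integers by
$$\mu=\sum_{j}w(j)\delta_j,\qquad\nu=\sum_{j}(-1)^jw(j)\delta_j.$$
By Poisson summation, $\mu$ has mass $1$ and $\widehat\nu=0$ on $[-2,2]$. Thus $\mu+\nu$ and $\mu-\nu$ are probability measures on the even and the odd integers. The next lemma shows that a light cell hides this parity well.

**Lemma 5.** *If $p<\infty$, $c_2$ is small and $n$ is large, then every light $i$ satisfies*
$$\Big\|\int P_{i,u}\,d\nu(u)\Big\|_{L_1}\le e^{-c/s^2},$$
*where $c$ does not depend on $c_2$.*

*Proof.* Choose $h\in L_1(\mathbb R)$ with $\widehat h(\omega)=1/(i\omega)$ for $|\omega|\ge2$. This is possible because a smooth extension of that function lies in $H^1$. Then $\nu$ is the $k$th derivative of $h^{*k}*\nu$. Integration by parts and translation invariance give
$$\Big\|\int P_{i,u}\,d\nu(u)\Big\|_{L_1}\le C^k\big\|\partial_u^kP_{i,u}|_{u=0}\big\|_{L_1}.\tag{7}$$

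Cauchy's estimate on a disc of radius $c(1-|y|)^2$ gives $|\rho^{(l)}(y)|\le l!\,C^l(1-|y|)^{-2l}\rho(y)$. Hence $\|\rho^{(l)}/\rho\|_{L_2(\rho)}\le l!\,(Cl^2)^l$.

Put $a_j=a\psi_i(\xi_j)$. The derivative in (7), divided by $k!\,P_{i,0}$, is the coefficient of $z^k$ in
$$\prod_j\Big(1+\sum_{l=1}^k\frac{(-za_j)^l}{l!}\,\frac{\rho^{(l)}(y_j)}{\rho(y_j)}\Big).$$
Under $P_{i,0}$ the inner sums are independent and centered. If $|z|ak^2$ is small enough, their $L_2$ norms are at most $C|z|a_j$. By (6), the product then has $L_2$ norm at most $e^{C|z|^2s^2}$.

Cauchy's formula on $|z|=\sqrt k/s$ now bounds (7) by $(C_1s\sqrt k)^k$, for a constant $C_1$. Choose $k=\lfloor(eC_1s)^{-2}\rfloor\ge1$, which gives the bound $e^{-k}$. The condition on $|z|ak^2$ holds for large $n$, since $s^2\ge c_2/\log n$ and $a=cn^{-r}$. ∎

*Proof of Theorem 2(b).* **The case $p<\infty$.** Put $l=\min\{m,\lceil\log n\rceil\}$, so that $l/\Lambda\ge\log n$.

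We need a linear code $\mathcal C_0\subset\mathbb F_2^l$ and a coset $\mathcal C_1$ with two properties, for an absolute $c_3>0$. Their Hamming distance is at least $c_3l$, and every nonzero word of $\mathcal C_0^\perp$ has weight at least $c_3l$. For large $l$, the Gilbert–Varshamov bound provides $\mathcal C_0^\perp$ of dimension at least $l/2$ and distance at least $l/10$. Balls of radius $l/10$ have at most $2^{0.47l}$ points, so those centered on $\mathcal C_0$ do not cover $\mathbb F_2^l$. An uncovered point gives $\mathcal C_1$. For bounded $l$, take $\mathcal C_0=\{0\}$ and any other coset.

Form $\lfloor t/(2l)\rfloor$ disjoint blocks $I$ of $l$ light indices, and set
$$H(x)=\frac1t\sum_I\ \min_{z\in\mathcal C_0+2\mathbb Z^l}\ \sum_{i\in I}|x_i-z_i|.$$
This function satisfies the hypotheses of Lemma 3. Let $F$ be the resulting functional.

For $b\in\{0,1\}$, define a prior as follows. Independently in each block, draw $\omega$ uniformly from $\mathcal C_b$, and then draw the $x_i$ independently from $\mu+(-1)^{\omega_i}\nu$. Put $x_i=0$ outside the blocks. Then $H=0$ under prior $0$, and $H\ge c$ under prior $1$. Both priors have $\mathbb E\|x\|_p^p\le C$. For a suitable $R_0$, therefore, $f_x\in K$ with probability at least $9/10$.

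The data in one block have density
$$\sum_{S\subset I}\mathbb E(-1)^{\sum_{i\in S}\omega_i}\ \prod_{i\in S}\int P_{i,u}\,d\nu(u)\ \prod_{i\in I\setminus S}\int P_{i,u}\,d\mu(u).$$
The term $S=\emptyset$ is the same for both priors. The other terms vanish unless $S$ is the support of a word of $\mathcal C_0^\perp$, and then $|S|\ge c_3l$. By Lemma 5, the total variation distance between the two laws of all the data is at most
$$t\,2^le^{-cc_3l/s^2}\le2n^dn^{-cc_3/c_2}.$$
This tends to zero for small $c_2$. An estimator violating (b) would give a test between the priors with both error probabilities at most $1/5$. That requires distance at least $3/5$, a contradiction.

**The case $p=\infty$.** Take $l=\min\{m,\lceil t/2\rceil\}$ light indices, numbered $1,\dots,l$. The function
$$H(x)=\operatorname{sign}(x_1\cdots x_l)\min\{1,|x_1|,\dots,|x_l|\}$$
is $1$-Lipschitz for $\|\cdot\|_\infty$, so Lemma 3 applies. Use the uniform priors on sign vectors in $\{\pm1\}^l$ with product $+1$ and with product $-1$. The two laws of the data are at total variation distance
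$$\Delta=\prod_{i\le l}\operatorname{TV}(P_{i,1},P_{i,-1}).$$

The density $\rho$ has finite Fisher information. By (6), each pair has Hellinger affinity at least $e^{-Cs^2}$. Le Cam's inequality gives $\operatorname{TV}(P_{i,1},P_{i,-1})\le1-\frac12e^{-2Cs^2}$. For small $c_2$, using $\bar m/\eta\ge10$, we get
$$\Delta\le\exp\big(-\tfrac14\bar m(\eta/\bar m)^{1/100}\big)\le e^{-2.4\eta}<1-2\eta.$$
Every test therefore errs with probability greater than $\eta$ under one of the priors. This proves (b). ∎

### 3.4 Proof for the encoder with random nodes

The variance estimate rests on the following lemma.

**Lemma 6.** *Let $\Phi$ have order at most $m$ in the cell variables and Euclidean Lipschitz constant $A$. Let $\mu_Q$ be finitely supported signed measures of mass $1$ and total variation at most $6$. Let $D_Q(v_Q)$ be the integral of $\Phi$ against these measures in all cell variables except $v_Q$. Then*
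$$\sum_Q\operatorname{Lip}(D_Q)^2\le(2m^212^mA)^2.$$

*Proof.* Put $G_v(u)=\int\Phi\,d\bigotimes_Q((1-u)\mu_Q+u\delta_{v_Q})$, a polynomial of degree at most $m$. For $u\in[0,1]$, the difference $G_v(u)-G_{v'}(u)$ is an average, over sets $I$ of cells, of
$$\int\big[\Phi(v_I,x_{I^c})-\Phi(v'_I,x_{I^c})\big]\,d\bigotimes_{Q\notin I}\mu_Q .$$
By Lemma 1(ii), its absolute value is at most $12^mA|v-v'|$.

Its derivative at $u=0$ is $\sum_Q(D_Q(v_Q)-D_Q(v_Q'))$. By Markov's inequality for polynomials, $v\mapsto\sum_QD_Q(v_Q)$ has Lipschitz constant at most $2m^212^mA$. Its gradient has squared length $\sum_Q|\nabla D_Q(v_Q)|^2$ almost everywhere. Taking the essential supremum in each $v_Q$ separately proves the claim. ∎

*Proof of Theorem 3(a).* Let the $\nu_i$ be point masses, so that each cell has $\kappa$ nodes. Since $p\le2$ and $\lambda=1$, the Euclidean Lipschitz constant of $\Phi$ is at most $Ct^{-1/2}$. Put
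$$\pi_l=t^{-1/m}2^{3l/2},\qquad q_l=\lceil4^{-l}\tau^{-2}\rceil,$$
and let $L$ be the first index with $\pi_L\ge1$. Since $4^L\le Ct^{4/(3m)}\le C\tau^{-2}$, we have $q_l\le C4^{-l}\tau^{-2}$ for $l\le L$.

Attach to each node a sequence of potential observations. Let $X_{Q,l}\in\mathbb R^\kappa$ list the means of the first $q_l$ of them at the nodes of $Q$. Then
$$\mathbb E|X_{Q,l}-\theta_Q|^2\le C4^l\tau^2.\tag{8}$$
For real variables $z=(z_{Q,l})_{0\le l<L}$, define
$$\mu_Q(z)=\delta_{X_{Q,0}}+\sum_{l<L}z_{Q,l}\big(\delta_{X_{Q,l}}-\delta_{X_{Q,l+1}}\big),\qquad P(z)=\int\Phi\,d\bigotimes_Q\mu_Q(z).$$
The polynomial $P(z)=\sum_SP_Sz^S$ is affine in each variable and has degree at most $m$. Draw independent Bernoulli variables $b_{Q,l}$ with means $\pi_l$. The estimator is
$$\widehat F=P(\zeta),\qquad\zeta_{Q,l}=b_{Q,l}/\pi_l-1.$$

**Number of queries.** By telescoping,
$$\mu_Q(\zeta)=\delta_{X_{Q,L}}+\sum_{l<L}\frac{b_{Q,l}}{\pi_l}\big(\delta_{X_{Q,l}}-\delta_{X_{Q,l+1}}\big).$$
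Each node of $Q$ therefore needs $q_l$ queries, where $l$ is the least index with $b_{Q,l}=1$, or $L$ if there is none. The expected total is at most $Ct\sum_{l\le L}\pi_lq_l\le CM_*$. The sampler gives up if the total exceeds twenty times this bound, which has probability at most $1/20$.

**Error.** By Lemma 2 and (8), $\mathbb E|P(0)-F(f)|^2\le C\tau^2$. Given all potential observations, the monomials $\zeta^S$ are orthogonal. Hence
$$\mathbb E_b|P(\zeta)-P(0)|^2\le\sum_{S\ne\emptyset}P_S^2\prod_{(Q,j)\in S}\pi_j^{-1}.$$

Group the sets $S$ by the least level $l$ that they contain. Let $z^{(l)}_{Q,j}=\pm(\pi_l/\pi_j)^{1/2}$ for $j\ge l$, with independent random signs, and let $z^{(l)}_{Q,j}=0$ for $j<l$. Orthogonality of the sign monomials and $|S|\le m$ show that group $l$ contributes at most
$$\pi_l^{-m}\,\mathbb E_{\pm}\sum_Q\Big|\frac{\partial P}{\partial z_{Q,l}}(z^{(l)})\Big|^2.$$

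The measures $\mu_Q(z^{(l)})$ have total variation at most $1+2\sum_{j\ge0}2^{-3j/4}<6$. In the notation of Lemma 6, the partial derivative equals $D_Q(X_{Q,l})-D_Q(X_{Q,l+1})$. The function $D_Q$ is independent of the observations in $Q$. Lemma 6 and (8) therefore give
$$\mathbb E|P(\zeta)-P(0)|^2\le C\sum_{l<L}\pi_l^{-m}\,\frac{4^l\tau^2}{t}=C\tau^2\sum_{l<L}2^{(2-3m/2)l}\le C\tau^2,$$
because $m\ge2$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 3(b).* Draw $x$ uniformly from $\{\pm1\}^t$ and run the sampler on $f_x$. Let $\mathcal R$ be its record, including its randomness. Each query involves at most one $x_i$, so the likelihood factorizes. Given $\mathcal R$, the $x_i$ are thus independent. Call their means $u_i$, and put $\Sigma=\sum_iu_i^2$.

Given the past, an observation has one of two densities $\rho_\pm$, which are shifts of $\rho$ by at most $a$. Its conditional mutual information with $x$ is at most
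$$\max_\pm\operatorname{KL}\Big(\rho_\pm\,\Big\|\,\frac{\rho_++\rho_-}2\Big)\le\int\frac{(\rho_+-\rho_-)^2}{2(\rho_++\rho_-)}\le\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le Ca^2.$$
The chain rule and Pinsker's inequality give $\mathbb E\Sigma\le2I(x;\mathcal R)\le CMa^2$. If $M\le cM_*$ with $c$ small, then $\Sigma\le t^{1-1/m}/100$ with probability at least $9/10$.

Independently draw a uniform sign $b$ and a uniformly random family of $\lfloor t/m\rfloor$ disjoint $m$-element sets $I\subset\{1,\dots,t\}$. Put $s_I=b\prod_{i\in I}x_i$ and
$$H(z)=\frac1t\sum_Is_I\prod_{i\in I}\operatorname{clip}_1z_i.$$
Lemma 3 gives $F\in\mathcal F_m$, determined by the sets and their labels $s_I$, with $bF(f_x)\ge c\tau^\lambda$. Suppose that each of these finitely many functionals had an estimator violating (b). Then $\mathcal R$, the sets and the labels would determine $b$ with probability at least $9/10$.

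The record and the sets are independent of $b$. Given these and $b$, the labels are independent signs with means $bu_I$, where $u_I=\prod_{i\in I}u_i$. Their laws for $b=\pm1$ have Hellinger affinity $\prod_I(1-u_I^2)^{1/2}$. The total variation distance $\Delta$ between them thus satisfies $\Delta^2\le\sum_Iu_I^2$. Averaging over the sets and using Maclaurin's inequality gives
$$\mathbb E[\Delta^2\mid\mathcal R]\le t\,(\Sigma/t)^m.$$
Hence $\mathbb E\Delta\le1/10+1/10$. No rule finds $b$ with probability above $3/5$, a contradiction. ∎

## 4 Conclusion

For unrestricted Hölder functionals, the decoder size of Yang et al. (2024) can be improved only by a logarithm in its exponent. Their sample size can be improved only by a logarithm, and only when $p<\infty$. Bounded interaction order permits more: decoders of polynomial size, a further logarithmic saving with fixed nodes, and a polynomial saving with random nodes. The two costs saturate at very different orders. For $p<\infty$ and fixed nodes, order $\log n$ already needs as many samples as an arbitrary functional, while $\log\mathcal N$ keeps growing up to order $n^{d-1}$.

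The lower bounds are worst-case over $\mathcal F_m$, and the hard functional depends on $n$ and on the sampling scheme. We have not determined the exact power of $n$ in the decoder size for fixed $m$. For random nodes, we have not matched the lower bound when $p>2$ or $\lambda<1$, and we have not treated samplers designed for a given functional.

| Notation | Description |
|---|---|
| $K$ | unit ball of $W_p^r(\mathbb S^{d-1})$ |
| $\mathcal F_m$ | $\lambda$-Hölder functionals of interaction order at most $m$ |
| $t,\ \tau,\ \bar m$ | $n^{d-1}$, $n^{-r}$ and $\min\{m,t\}$ |
| $M,\ \mathcal N$ | numbers of samples and of decoder parameters |
| $\Gamma$ | optimal order of $\log\mathcal N$ |
| $\Lambda$ | optimal order of $M/n^{2r+d-1}$ for fixed nodes |
| $\theta(f),\ T$ | vector of subcell averages and its length |
| $\Phi$ | discretized functional |
| $f_x,\ a$ | test inputs and their amplitude |

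Table 1: Notation.
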